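# Probabilistic Inference of Limiting Programs with Recursively Bounded Number of Mind Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider EX identification of limiting programs whose number of mind changes on an argument $x$ is bounded by a recursive function of $x$. We determine the probabilistic hierarchy of this type of inference on the whole interval $(0,1]$. Its cut points form a set $H$ of rational numbers, described by finite trees. We prove that

- equivalence of two rational probabilities is decidable, and every probabilistic machine can be replaced by a finite team;
- $H$ is well-ordered in decreasing order, and its order type is $\zeta_0$, the least ordinal $\alpha$ with $\varepsilon_\alpha=\alpha$;
- starting from any constant positive number of mind changes, removing the bound on mind changes raises the probability of identification from $p$ to $q$ if and only if $[p,q)$ contains no point of $H$.

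## 1 Introduction

A learner can be unreliable in two ways. It may find the right theory only with some probability, and the theory it finds may correct its own answers several times before they settle. It is natural to ask how much reliability of the first kind can be bought by giving up reliability of the second kind.

Programs that correct their answers are called *limiting programs*. Their identification was introduced by Case, Jain and Sharma [4]. Vīksna [11] studied the classes $EX_p[m]$, where identification succeeds with probability $p$ and programs make at most $m$ guesses about each value, and $EX_p[\star]$, where the number of guesses is only required to be finite.

For ordinary programs, Pitt [9] showed that the learning power changes exactly at the probabilities $1/n$. Vīksna found that above $1/2$ the hierarchy of $EX[\star]$ is instead the sequence $n/(2n-1)$, known from Freivalds' work on finite identification [6]. He asked what happens below $1/2$, up to which probabilities additional mind changes can improve identification, and whether some general result explains the reappearance of this sequence.

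We solve these problems for the type $EX[\mathrm{rec}]$, in which the bound on the number of guesses may be any recursive function of the argument. The resulting hierarchy $H$ is contained in the hierarchy of every type between $EX[2]$ and $EX[\star]$, and it gives the exact tradeoff between these two extremes. Its order types are shown below, together with those of the closest earlier result, Ambainis' decidable hierarchy for Popperian finite identification, PFIN [1, 2].

| Interval | $(1/2,1]$ | $(1/3,1]$ | $(1/4,1]$ | $(0,1]$ |
|---|---|---|---|---|
| PFIN | $\omega$ | $\omega^\omega$ | $\omega^{\omega^\omega}$ | $\varepsilon_0$ |
| $EX[\mathrm{rec}]$ | $\omega$ | $\varepsilon_0$ | $\varepsilon_{\varepsilon_0}$ | $\zeta_0$ |

As far as we know, no well-ordered probabilistic hierarchy longer than $\varepsilon_0$ has been found before.

Our trees extend the labelled trees of Kummer [8] and Ambainis [1]. The new feature is that an EX learner can withdraw its recent hypotheses while keeping the older ones. This produces new cut points and accounts for the growth of the order type. In the upper bound on the order type we apply Higman's lemma to compositions of unary maps, as Bufetov, Nivasch and Pakhomov [3] do for generalized fusible numbers.

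Section 3 defines $H$, Section 4 computes its order type, and Section 5 proves that it is the probabilistic hierarchy.

## 2 Notation and definitions

We mostly follow [11]. By $f[t]$ we denote the string $f(0),\dots,f(t-1)$.

A limiting program $e$ produces on argument $x$ the guesses $\varphi_e(x,0),\varphi_e(x,1),\dots$, up to the first divergent computation. The last guess, if there is one, is $\varphi_e^\star(x)$. For a total recursive $g:\mathbf N\to\mathbf N_+$, the value $\varphi_e^g(x)$ is defined in the same way after discarding all but the first $g(x)$ guesses. A change of hypothesis by an inductive inference machine (IIM) is called a *revision*, to distinguish it from a mind change of a program.

A probabilistic IIM tosses a fair coin. We regard its tosses as the binary digits of a *seed* in $[0,1)$, and write $\mu$ for Lebesgue measure. By delaying outputs, we assume that the hypothesis on a string of length $t$ is always defined and is computed from that string and the first $t$ digits. All machines can be listed effectively in this form.

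**Definition 1** *Let $\nu$ be $\star$ or a recursive bound $g$. A set $A$ of total recursive functions belongs to $EX_p[\nu]$ if some probabilistic IIM, on every $f\in A$, converges with probability at least $p$ to a number $e$ with $\varphi_e^\nu=f$. It belongs to $[r,s]EX[\nu]$ if there are $s$ deterministic IIMs of which, on every $f\in A$, at least $r$ converge to such a number. The unions of these classes over all recursive $g$ are $EX_p[\mathrm{rec}]$ and $[r,s]EX[\mathrm{rec}]$.* □

Clearly $[r,s]EX[\nu]\subseteq EX_{r/s}[\nu]$, and for every constant $m\ge2$,
$$EX_p[2]\subseteq EX_p[m]\subseteq EX_p[\mathrm{rec}]\subseteq EX_p[\star].$$
We call $p$ a *cut point* of $EX[\nu]$ if $EX_p[\nu]\ne EX_q[\nu]$ for all $q\in(p,1]$.

The ordinals $\varepsilon_\alpha$ enumerate the solutions of $\omega^\xi=\xi$. We put
$$\beta_1=\omega,\qquad \beta_2=\varepsilon_0,\qquad \beta_{n+1}=\varepsilon_{\beta_n}\quad(n\ge2).$$
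Thus $\sup_n\beta_n=\zeta_0$.

For a well partial order (wpo) $X$, let $o(X)$ be the largest order type of a linear extension. We use the following facts [5, 7, 10]; see also [3, Section 4].

- A monotone image of a wpo is a wpo whose $o$ is no larger.
- Finite disjoint unions and products of wpos are wpos. Their $o$ is given by the natural sum and the natural product, respectively.
- The finite words over a wpo $X$, ordered by domination by a subsequence, form a wpo $X^*$ with $o(X^*)\le\omega^{\omega^{o(X)+1}}$.

The ordinals below $\omega^{\omega^\alpha}$ are closed under natural sums and products.

## 3 Balanced trees

By a *tree* we mean a finite rooted tree whose nodes have *levels* $\ell(v)\in\mathbf N$, with $1\le\ell(w)\le\ell(v)+1$ whenever $w$ is a child of $v$. The level of a tree is the level of its root. A subtree consists of a node and all its descendants. For a tree or forest $F$, let $F^j$ be the forest of its maximal subtrees of level at most $j$.

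Let $F_v$ be the forest of subtrees at the children of $v$. The roots of $F_v^{\ell(v)}$ are the *exits* of $v$.

In a tree of level 0, the *anchor* $\pi(w)$ of a non-root node $w$ is its nearest ancestor of smaller level. That level is $\ell(w)-1$. The *stack* $St(w)$ consists of $w,\pi(w),\pi(\pi(w)),\dots$, and $St^-(w)=St(w)-\{w\}$. If $z\in St(w)$, then $z$ is in the stack of every node on the path from $z$ to $w$.

**Definition 2** *Give each node $v$ of a tree of level 0 a rational budget $u_v\ge0$. The demand of a non-root node $w$ is*
$$d_w=1+u_w-u_{\pi(w)}.$$
*Let $e_w$ be the sum of the demands of the exits of $w$. The tree is balanced if*

1. *every leaf has budget 0, and the demands of the children of every inner node sum to 1;*
2. *$0<d_w<1$ and $e_w\le d_w$ for every non-root node $w$.*

*Let $U$ be the set of root budgets of balanced trees, let $\overline U$ be its closure in the reals, and put*
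$$H=\{1/(1+u)\mid u\in\overline U\}.\qquad\square$$

Informally, the number of machines that must succeed is the unit. At $w$, an amount $d_w$ of correct hypotheses is inherited and an amount $1-d_w$ is newly issued. Only hypotheses issued on $St(w)$ remain in force, and $u_w$ is the amount of machines still free.

Trees without exits give exactly the rule by which Ambainis [1] generates the PFIN hierarchy. For an example with an exit, let $T$ be a node of level 1 and budget $1/2$ with two leaves of level 2. Take a root of budget $11/10$ with two children. One is a copy of $T$. The other has level 1 and budget $7/10$, and carries two leaves of level 2 and a second copy of $T$. This tree is balanced, so $10/21\in H$. The PFIN cut points in $(4/9,1/2]$ are the numbers $4n/(9n-2)$ (see [2]), and $10/21$ is not among them.

Above $1/2$, exits give nothing new.

**Lemma 1** $U\cap[0,1)=\{1-1/k\mid k\in\mathbf N_+\}$. □

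**Proof.** A single node gives 0, and a root with $k\ge2$ leaves gives $1-1/k$. Conversely, take a balanced tree with root budget below 1. Budgets decrease along stacks, so $\delta_v=1-u_v>0$ for all $v$, and $d_w=u_w+\delta_{\pi(w)}$.

We first show, by induction from the leaves, that $u_w=e_w$ for every non-root $w$ with $u_w<1/2$. This is clear for a leaf. For an inner node $w$, every node anchored at $w$ has demand above $1/2$. As $e_w<1$, exactly one child $z$ is anchored at $w$. By induction $e_z=u_z<1/2$, so no exit of $z$ is anchored at $w$. Hence $e_w=e_z+1-d_z=u_w$.

It follows that $d_w\le1/2$ implies $d_w=\delta_{\pi(w)}+e_w$. By induction, every such demand is a sum of numbers $\delta_z$ with $z\in St^-(w)$.

Let $\Lambda$ be the set of integer multiples of $\delta_{\rm root}$. Descend from the root through children of demand above $1/2$ as long as possible. By induction each node $w$ reached has $\delta_w\in\Lambda$: the demands of its siblings lie in $\Lambda$, and $\delta_w=1-d_w+\delta_{\pi(w)}$. The descent ends at a leaf or at a node all of whose children have demands in $\Lambda$. In both cases $1\in\Lambda$. □

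We also need the least budget that suffices for an arbitrary tree. Let $T$ have level $j$, let $F$ be the forest at the children of its root, and let $\mathbf a=(a_0,a_1,\dots)$ be nonnegative reals. Define recursively
$$
\begin{aligned}
c(T,\mathbf a)&=\inf\{t\ge0\mid D(F,(a_0,\dots,a_{j-1},t))\le1\},\\
D(T,\mathbf a)&=\max\{D(F^j,\mathbf a),\ 1+c(T,\mathbf a)-a_{j-1}\}\qquad(j\ge1).
\end{aligned}\tag{1}
$$
For a forest, $D$ is the sum over its trees, and $\inf\emptyset=\infty$.

Both functions in (1) depend only on $a_0,\dots,a_{j-1}$ and are nonincreasing. By induction their epigraphs are rational polyhedra. So finite infima are attained, finite values at rational points are rational, and each function is continuous on the set where it is finite.

For $T$ of level 0 we call $c(T)$ its *value*. Let $V$ be the set of all values.

**Lemma 2** $V\subseteq U$. □

**Proof.** We begin with two observations.

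(a) *If $D(F^j,\mathbf a)\le1$ and all $a_i$ with $i\ge j$ are at least the number $|F|$ of nodes, then $D(F,\mathbf a)=D(F^j,\mathbf a)$.*

It suffices to treat one tree $T$ of level $i>j$, with forest of children $G$. By induction, both $D(G^i,\mathbf a)$ and $D(G,(a_0,\dots,a_{i-1},|G|))$ equal $D(T^j,\mathbf a)\le1$. Thus $c(T,\mathbf a)\le|G|\le a_{i-1}-1$, which proves (a).

In particular, in (1), $c(T,\mathbf a)$ is finite whenever $D(F^j,\mathbf a)\le1$. So all values are finite.

(b) *An inequality $D(F,\mathbf a)<1$ remains true near $\mathbf a$.*

By induction on the number of nodes and the preceding remark, the function is finite near $\mathbf a$, and hence continuous there.

Now let $\mathbf a$ be rational and $D(F,\mathbf a)\le1$. We prune $F$ and assign budgets. A node of level $i$ with no ancestor of smaller level is regarded as anchored at budget $a_{i-1}$. Each tree $T$ of $F$, of level $j$ and with forest of children $G$, is treated as follows.

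- If $D(T,\mathbf a)=D(G^j,\mathbf a)$, replace $T$ by $G^j$ and prune that forest.
- Otherwise keep the root, with budget $c=c(T,\mathbf a)$. Its demand is $D(T,\mathbf a)>D(G^j,\mathbf a)$. If $c=0$, delete its descendants. If $c>0$, then $D(G,(a_0,\dots,a_{j-1},c))=1$ by (b) and minimality, and we prune $G$ with this vector.

By induction the roots of the pruned forest have total demand $D(F,\mathbf a)$. Also, for every $i$, its topmost nodes of level at most $i$ have total demand at most $D(F^i,\mathbf a)$.

Treating the root of a tree of level 0 as in the second case, we obtain root budget $c(T)$ and all the conditions of Definition 2, except that some demands may equal 1.

Take a topmost node $w$ of demand 1. It is the only child of its parent $v$. It is not an exit of $v$, since $v$ is the root or $e_v\le d_v<1$. So $\pi(w)=v$ and $u_w=u_v$. Merge $w$ into $v$, lowering by one the levels of all nodes that have $w$ in their stack. The remaining nodes keep their demands and exits. Repeating this gives a balanced tree. □

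A root carrying $k$ copies of a tree of value $c$, raised by one level, has value $c+1-1/k$. Hence $V\cap[0,1)=U\cap[0,1)$, and $\sup(V\cap[0,n))=n$ for all $n\ge1$.

## 4 The order type of the hierarchy

**Theorem 1** *For every $n\ge1$, the intersections of $V$, $U$ and $\overline U$ with $[0,n)$ are well-ordered of type $\beta_n$. Hence, in decreasing order, $H\cap(1/(n+1),1]$ has type $\beta_n$ and $H$ has type $\zeta_0$.* □

We prepare the upper bound first. A *profile* of a node $w$ of a balanced tree is a tuple $(r_1,\dots,r_n;u_w)$, where the $r_i$ are the demands of its exits in some order. A node without exits is, after a shift of levels, the root of a balanced tree. So the profiles with $n=0$ are exactly the elements of $U$.

A *cover* of a set of profiles is a family of nondecreasing functions $[0,\infty)^n\to[0,\infty)$ which is a wpo under the pointwise order, and whose graphs together contain these profiles. Let $o_n(\gamma)$ be the least $o$ of a cover of the profiles with $n$ exits and budget below $\gamma$, or $\infty$ if there is no cover. If $o_0(\gamma)\le\alpha$, then $U\cap[0,\gamma)$ is well-ordered of type at most $\alpha$.

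If $\kappa$ is a power of $\omega$, then
$$o_n(\gamma')<\kappa\ \text{ for all }\gamma'<\gamma\quad\Longrightarrow\quad o_n(\gamma)\le\kappa.\tag{2}$$
Indeed, take $0=\gamma_0<\gamma_1<\cdots$ converging to $\gamma$, and truncate the functions of a cover for $\gamma_{i+1}$ to the range $[\gamma_i,\gamma_{i+1}]$. The union of these families is a cover. It is a monotone image of an ordered sum of $\omega$ wpos, each with $o<\kappa$.

**Lemma 3** *Let $0\le\gamma<\gamma^+$ and $U\cap(\gamma-1,\gamma^+-1)=\emptyset$. If $o_n(\gamma)\le\alpha$ for all $n$, then $o_n(\gamma^+)\le\kappa=\omega^{\omega^{\alpha+2}}$ for all $n$.* □

**Proof.** Fix $\eta>0$ and consider only nodes with budget below $\gamma^+-\eta$. By (2), it suffices to cover their profiles with $o<\kappa$. Call a node *small* if its demand is below $\eta$. We prove the following by induction on $i$ and, for fixed $i$, on $m$:

> For every $n$, the profiles with $n$ exits, at most $m$ of them small, and budget below $\gamma+i\eta$ have a cover with $o<\kappa$.

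The assumption handles $i=0$ and all budgets below $\gamma$. Leaves are covered by the constant 0. So let $w$ be an inner node with such a profile and with $u=u_w\ge\gamma$.

The *skeleton* of $w$ consists of $w$, the nodes anchored at $w$, and the exits of $w$. In the skeleton, $w$ keeps its children, the children of a node anchored at $w$ are its exits, and the exits of $w$ are leaves. By Definition 2, the skeleton has at least two leaves, and their demands sum to at most 1. The nonnegative numbers $d_z-e_z$, for $z$ anchored at $w$, also sum to at most 1.

*The size of the skeleton.* Let $z$ be anchored at $w$. If $z$ has no exits, then $u_z\in U$ and $u_z>u-1\ge\gamma-1$. Thus $u_z\ge\gamma^+-1$, and
$$d_z\ge\gamma^+-u>\eta.\tag{3}$$
Suppose next that $z$ has exactly one exit and $u_z\ge\gamma$. Its own skeleton has a leaf other than this exit. By (3), applied to $z$ in place of $w$, that leaf has demand at least $\gamma^+-u_z$. Hence $e_z\le1-\gamma^++u_z$, and $d_z-e_z\ge\gamma^+-u>\eta$.

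So there are at most $1/\eta$ nodes of these two kinds, and the skeleton has at most $n+1/\eta$ leaves. Call $z$ *plain* if it has one exit and $u_z<\gamma$. After suppressing the plain nodes, only finitely many shapes of skeleton are possible, given $n$ and $\eta$.

*The profiles of nodes $z$ anchored at $w$ are already covered.* If $d_z\le1-\eta$, then $u_z\le u-\eta$, and the induction on $i$ applies.

Otherwise $z$ lies at or below a child of $w$ of demand above $1-\eta$, and some other child of $w$ is small. By (3), every skeleton leaf at or below a small node is a small exit of $w$. One such exit lies at or below the small child, and further distinct ones lie at or below the small exits of $z$. Hence $z$ has at most $m-1$ small exits. Since $u_z<u$, the induction on $m$ applies. For $m=0$ this case cannot occur.

*The cover.* Label each $z$ anchored at $w$ by a covering function $\chi_z$ whose graph contains its profile. For plain nodes use a fixed cover $\mathcal F$ witnessing $o_1(\gamma)\le\alpha$. Call the labelled skeleton $K$.

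Given $\mathbf r\in[0,\infty)^n$ and $t\ge0$, assign the numbers $\mathbf r$ to the exits of $w$. To a labelled node $z$ whose children have numbers $x_1,\dots,x_k$, assign
$$\max\{x_1+\dots+x_k,\ 1+\chi_z(x_1,\dots,x_k)-t\}.$$
Let $D_K(\mathbf r,t)$ be the sum over the children of $w$, and put
$$\chi_K(\mathbf r)=\sup\{t\in[0,\gamma^+]\mid D_K(\mathbf r,t)>1\},\qquad\sup\emptyset=0.$$
This function is nondecreasing. At the actual demands $\mathbf r$ we have $D_K(\mathbf r,u)=1$, and $D_K$ is nonincreasing in $t$. Since $e_w<1$, some child of $w$ is anchored at $w$, so $D_K(\mathbf r,t)>1$ for $t<u$. Therefore $\chi_K(\mathbf r)=u$.

Increasing a label or inserting a plain node cannot decrease $\chi_K$. So the family of all $\chi_K$ lies in a monotone image of a finite union of finite products of earlier covers and copies of $\mathcal F^*$. All these factors have $o<\kappa$, and hence so does the family. □

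For the lower bound we use *contexts*: trees of level 0 with one marked node. For $s\in[0,1]$, attach to the marked node an extra leaf, regarded as having level 0 and $D=1-s$. Formulas (1) then give a value $\phi(s)$, which we call the function of the context. Note that $\phi(1)\in V$.

A *chain on $[\sigma,1]$* is a transfinite sequence of context functions which increases strictly at every point of $[\sigma,1]$, and whose members are finite, strictly decreasing and $\frac12$-Lipschitz on that interval. Let $C(\gamma,\sigma,\theta)$ mean that for every $\delta>0$ there is a chain on $[\sigma,1]$ of type $\theta$ with values in $(\gamma-\delta,\gamma)$.

If $\gamma\in1+V$, then $C(\gamma,\sigma,1)$ holds for all $\sigma\in(0,1]$. Indeed, a marked root carrying $k$ copies of a tree of value $\gamma-1$ has the function $\gamma-s/k$.

**Lemma 4** *Let $\gamma\in1+V$, $0<2\Delta\le\sigma\le1$ and $\theta\ge1$. Then $C(\gamma-\Delta,\Delta/2,\theta)$ implies $C(\gamma,\sigma,\omega^\theta)$.* □

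**Proof.** Take a chain $(\phi_\xi)_{\xi<\theta}$ on $[\Delta/2,1]$ with values in $(\gamma-2\Delta,\gamma-\Delta)$. For $u\in J=[\gamma-\Delta/2,\gamma]$ put
$$g_\xi(u,s)=\min\{s,\ u-\phi_\xi(s)\}.$$
As a function of $s$, this maps $[\Delta/2,1]$ into itself and is strictly increasing and 1-Lipschitz. It is nondecreasing in $u$. All compositions below are in the variable $s$.

The contraction $s\mapsto u-\phi_\xi(s)$ has a fixed point $t_\xi(u)\in(\Delta/2,2\Delta)$, which is continuous in $u$ and strictly decreasing in $\xi$. Started above $t_\xi(u)$, the iterates of $g_\xi$ stay above it and converge to it uniformly.

For each $\xi<\theta$ we build a sequence $\mathcal C_\xi$ of compositions of these maps. It has type $\omega^\xi$, decreases strictly at every point of $J\times[\sigma,1]$, and lies strictly above $t_\xi$ there.

- $\mathcal C_0$ consists of the identity.
- For $n\ge1$, the block $g_{\xi+1}^n\circ\mathcal C_\xi$ lies between $g_{\xi+1}^n(u,t_\xi(u))$ and $g_{\xi+1}^n(u,1)$. By compactness it has positive distance from $t_{\xi+1}$, and it tends uniformly to $t_{\xi+1}$ as $n\to\infty$. Concatenating such blocks for sufficiently fast growing $n$ gives $\mathcal C_{\xi+1}$, lying strictly between $t_{\xi+1}$ and $t_\xi$.
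- For a limit $\lambda$, concatenate the sequences $\mathcal C_{\xi+1}$ with $\xi<\lambda$.

Now take a composition $S$ and an integer $k>2/\Delta$. Form a context whose root carries $k$ copies of a tree of value $\gamma-1$, and also the contexts occurring in $S$, outermost first, each attached to the marked node of the preceding one. All of them are raised by one level. The last marked node stays marked; if $S$ is the identity, mark the root.

By (1), at root budget $u\in J$ the children of the root have
$$D=k(\gamma-u)+1-S(u,s).$$
So for $s\in[\sigma,1]$ the new context function is the unique solution $u\in J$ of $k(\gamma-u)=S(u,s)$. It is strictly decreasing and $1/k$-Lipschitz, and its values lie in $[\gamma-1/k,\ \gamma-\Delta/(2k)]$. A strictly smaller $S$ gives a strictly larger function.

Thus for each $\xi<\theta$ there are chains of type $\omega^\xi$ in compact intervals below $\gamma$, arbitrarily close to $\gamma$. The ordinal $\theta$ is countable. Concatenating such chains, with each $\xi$ used infinitely often, gives type at least $\omega^\theta$. □

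**Proof of Theorem 1.** We use induction on $n$. The assertion for $\overline U$ follows from that for $U$, since $U\cap[0,n)$ is cofinal in $[0,n)$ and closure adds at most one point immediately before each element. The case $n=1$ follows from Lemma 1. Assume the theorem for $n$.

*Upper bound.* Enumerate the closed set $\{0\}\cup(1+(\overline U\cap[0,n]))$ increasingly as $(\gamma_\xi)_{\xi\le\beta_n}$. Its last element is $n+1$. Put $\alpha_0=0$ and $\alpha_{\xi+1}=\omega^{\omega^{\alpha_\xi+2}}$, and take suprema at limits. Then $\alpha_{\omega(1+\beta)}=\varepsilon_\beta$, so $\alpha_{\beta_n}=\beta_{n+1}$.

Lemma 3 and (2) give $o_k(\gamma_\xi)\le\alpha_\xi$ for all $k$ and $\xi$. Hence $U\cap[0,n+1)$ is well-ordered of type at most $\beta_{n+1}$.

*Lower bound for $n=1$.* Fix $h$. For $0\le i\le h$ put $\gamma_i=2-1/(N+5^i)\in1+V$, and let $\Delta_i=\gamma_i-\gamma_{i-1}$. For large $N$ we have $\Delta_{i+1}\ge4\Delta_i$ and $2\Delta_h\le1$.

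Start from $C(\gamma_0,\Delta_1/2,1)$ and apply Lemma 4 $h$ times. Evaluating the last chain at $s=1$ gives a subset of $V\cap[0,2)$ whose type is a tower of $h$ omegas. So $V\cap[0,2)$ has type at least $\varepsilon_0$.

*Lower bound for $n\ge2$.* Put $E(0)=1$ and $E(\rho)=\sup_{\rho'<\rho}\omega^{E(\rho')+1}$. We claim that if $1+V$ has a subset of type $\omega^\rho$ with finite supremum $\gamma$, then $C(\gamma,\sigma,E(\rho))$ holds for all $\sigma\in(0,1]$.

This is known for $\rho=0$. For $\rho'<\rho$, arbitrarily close below $\gamma$ there is a subset of type $\omega^{\rho'}$ with supremum $\gamma''$, followed by an element $\gamma'\in(\gamma'',\gamma)$ of $1+V$. By induction and Lemma 4, there is a chain on $[\sigma,1]$ of type $\omega^{E(\rho')}$ with values in $(\gamma'',\gamma')$. Concatenating such chains, with each $\rho'$ used infinitely often, proves the claim.

The function $E$ is strictly increasing and takes $\varepsilon$-numbers at limit ordinals. Hence $E(\beta_n)\ge\varepsilon_{\beta_n}$. Apply the claim to $1+(V\cap[0,n))$, which has type $\beta_n=\omega^{\beta_n}$, and evaluate at $s=1$. This shows that $V\cap[0,n+1)$ has type at least $\beta_{n+1}$. □

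## 5 Probabilistic inductive inference of limiting programs

Both the diagonalization and the simulation use the next two lemmas.

**Lemma 5** *Let $Z_0\subseteq\dots\subseteq Z_k$ be finite sets. For finitely many $y$, let integers $0\le m_0^y\le\dots\le m_k^y$ satisfy $\sum_ym_i^y\le|Z_i|$ for all $i$. Then there are disjoint sets $Z^y\subseteq Z_k$ with $|Z^y|=m_k^y$ and $|Z^y\cap Z_i|\ge m_i^y$.* □

**Proof.** For $i=0,\dots,k$ in turn, fill each $Z^y$ up to size $m_i^y$ with unused elements of $Z_i$. □

Fix a probabilistic IIM, and let $K$ be a finite union of rational intervals of seeds. Order $K$ by the time of the last revision on a string $\sigma$, earliest first, breaking ties by the seed itself. For rational $\lambda\le\mu(K)$, let $Old(\sigma,K,\lambda)$ be the initial part of measure $\lambda$. It is a computable finite union of rational intervals.

**Lemma 6** *Suppose that the seeds in $K$ that converge on $f$ have measure at least $\lambda$. Then the measure of the seeds in $Old(f[t],K,\lambda)$ that revise on $f$ after time $t$ tends to 0.* □

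**Proof.** Given $\delta>0$, choose $t_0$ so that the set $L$ of seeds in $K$ with no revision after $t_0$ has measure above $\lambda-\delta$. The sets $L_t$ of seeds in $K$ with no revision in $(t_0,t]$ decrease to $L$, so eventually $\mu(L_t-L)<\delta$.

Both $L_t$ and $C=Old(f[t],K,\lambda)$ are initial parts of the same order. Hence $C\subseteq L_t$ or $L\subseteq C$. In both cases $\mu(C-L)<\delta$. □

The next theorem shows that two guesses suffice to turn a balanced tree into an obstacle that no number of mind changes overcomes.

**Theorem 2** *Let $u\in U$ and $p=1/(1+u)$. There is a set $A\in EX_p[2]$ such that $A\notin EX_q[\star]$ for all $q>p$.* □

**Proof.** Take a balanced tree $T$ with root budget $u$. Put $d_{\rm root}=0$ and $n_v=1-d_v$. Then
$$\sum_{z\in St(v)}n_z=1/p-u_v.\tag{4}$$
Let $r$ be a common denominator of the budgets, and let $s=r/p$.

*Distribution of a team.* We choose sets $N_v\subseteq G_v\subseteq\{1,\dots,s\}$, of sizes $rn_v$ and $r$, with two properties:

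- the sets $N_z$, $z\in St(v)$, are disjoint and cover $G_v$;
- for an inner node $v$, the sets $G_w-N_w$ over its children $w$ partition $G_v$.

Write $d(F)$ for the total demand of the roots of $F$. We work downwards from the root, where $G=N$ is any set of size $r$. At $v$, let $Z_i$ be the part of $G_v$ lying in the sets $N_z$ with $z\in St(v)$ and $\ell(z)\le i$. We maintain $|Z_i|\ge r\,d(F_v^{i+1})$ for $i\le\ell(v)$.

For a child $w$ with subtree $T_w$, put $m_i^w=r\,d(T_w^{i+1})$. These numbers are nondecreasing in $i$ by condition 2 of Definition 2, and equal $rd_w$ for $i\ge\ell(w)-1$. Lemma 5 gives sets $Z^w$. By (4) we can choose $N_w$ outside all $N_z$ with $z\in St^-(w)$. Put $G_w=Z^w\cup N_w$. Since $e_w\le d_w$, the invariant holds at $w$.

Starting at $z$, a member $j\in N_z$ follows a unique path through the sets $G_w-N_w$ to a leaf $y(z,j)$. If $j\in G_w$ and $z$ is the node of $St(w)$ with $j\in N_z$, then this path passes through $w$.

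*The functions.* Let $e$ encode a probabilistic IIM $M$ and a rational $\delta>0$. We maintain a *template*, which is a finite string of numbers and variables. The variables are distinct inner nodes of $T$, and each non-root variable stands to the right of its parent. The *frontier* consists of the topmost nodes of $T$ that are not variables.

For a node $y$, obtain the string $\tau_y$ from the template as follows. Replace a variable $v$ by the positive code of the child of $v$ leading to $y$ if $y$ is a proper descendant of $v$, and by 0 otherwise.

*Step 1.* The template is the single number $e$.

*Step $k$, $k>1$.*

(i) Suppose that for some variable $v$ and frontier node $y$ with $v\in St(y)$, seeds of $C_v$ of measure above $\delta$ revise on $\tau_y$ after the prefix that precedes $v$. Take the first such pair, and say that $v$ *fails*. Replace $v$ and all variables to its right by their values in $\tau_y$.

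(ii) Otherwise append an inner frontier node $v$ as a new variable, or append 0 if there is none. Over the occasions on which the same set of variables is present, choose the inner frontier nodes in cyclic order. Just before appending $v$, define
$$K_v=[0,1)-\bigcup_{z\in St^-(v)}C_z,\qquad C_v=Old(\tau_v,K_v,pn_v).$$
This is possible by (4).

*End.*

Case (i) removes variables, so the template grows without bound. Let $f_y$ be the pointwise limit of $\tau_y$. Each position changes at most once, so a program for $f_y$ with two guesses is computable from $e$ and $y$.

Let $S$ be the set of variables that eventually stay forever, and let $W$ be the corresponding frontier. Every other occurrence of a variable is eventually replaced by a number. Hence each $f_y$ is recursive, and the set of variables equals $S$ infinitely often. The functions $f_w$, $w\in W$, are distinct, and $f_y=f_w$ whenever $y$ is below $w\in W$. Let $A$ consist of these functions $f_w$, for all $e$.

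*A team identifies $A$.* On $f[t]$, run the procedure for $e=f(0)$ until the template first has length $t$. Start at the root. While the current node is a variable, at position $x$ say, and $f(x)$ codes one of its children, move to that child. Let $y_t$ be the node reached. If $j\in N_z$ for some $z\in St(y_t)$, machine $j$ outputs the program for $f_{y(z,j)}$. Otherwise it outputs 0.

On $f_w$, for large $t$, this walk reaches $w$. We claim that $w$ stays in the stack of all later nodes of the walk. Consider a later move from $v$ to $v'$. This occurrence of $v$ is eventually replaced by the code of $v'$, because some variable $v^*$ fails with a witness $y$ at or below $v'$.

The node $v^*$ is an ancestor of $y$, is not permanent, and does not stand to the right of $v$. So it lies on the path from $w$ to $v$, and by induction $w\in St(v^*)$. Also $v^*\in St(y)$ implies $v^*\in St(v')$. Hence $w\in St(v')$, as claimed.

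Thus all $r$ machines in $G_w$ converge to programs for $f_w$, and $A\in[r,s]EX[2]$.

*No machine does better.* Consider the functions built for $M$ and $\delta$, and define $K_w$ from the final sets $C_v$, $v\in S$. For $w\in W$, the seeds in $K_w$ that converge on $f_w$ have measure at most $pn_w$. If $w$ is a leaf, this follows from (4). Otherwise $w$ is appended infinitely often as the first non-permanent variable, and each time it fails on a string that becomes a prefix of $f_w$. Then Lemma 6 applies.

For $v\in St^-(w)$, the permanent variable $v$ never fails. So, apart from measure at most $\delta$, each seed in $C_v$ keeps on $f_w$ the hypothesis it had when $C_v$ was chosen. This hypothesis does not depend on $w$, and it is correct for at most one of the functions $f_w$. Therefore
$$\sum_{w\in W}\Pr[M\text{ identifies }f_w]\le p\sum_{v\in S\cup W}n_v+|W||T|\delta.$$
The demands of the children of each node of $S$ sum to 1. Hence $\sum_{v\in S\cup W}d_v=|S|$, and $\sum_{v\in S\cup W}n_v=|W|$. So $M$ identifies some $f_w$ with probability at most $p+|T|\delta$. As $\delta$ is arbitrary, the theorem follows. □

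We turn to the converse.

**Theorem 3** *Let $p\in(0,1]$ and $\hat u=\sup(U\cap[0,1/p-1])$. There are integers $R,R'$ with $R/R'\ge1/(1+\hat u)$ and $EX_p[\mathrm{rec}]\subseteq[R,R']EX[\mathrm{rec}]$.* □

The proof takes three lemmas. Fix a recursive bound $g$, which we may assume nondecreasing. Let $\psi_e(x)$ be $\varphi_e^g(x)$ if this is defined, and 0 otherwise. Its approximation $\psi_e^t(x)$ after $t$ steps changes at most $g(x)$ times.

Suppose that an algorithm, on argument $x$, asks for at most $Q(x)$ values $\psi_e(y)$ with $y\le x$, and halts whatever the answers are. Rerunning it with $\psi^0,\psi^1,\dots$ gives a limiting program. By induction on the number of queries, this program needs at most $(g(x)+1)^{Q(x)}$ guesses. We may therefore use such algorithms as hypotheses, provided that one recursive $Q$ serves for all of them.

**Lemma 7** *If $r=\lceil pN^2-3N\rceil\ge1$, then $EX_p[\mathrm{rec}]\subseteq[r,N^2]EX[\mathrm{rec}]$.* □

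**Proof.** Maintain a partition of the seeds into sets $C_1,\dots,C_N$ of measure $1/N$. To choose $C_i$ at time $t$ means to put
$$C_i=Old\big(f[t],\ [0,1)-(C_1\cup\dots\cup C_{i-1}),\ 1/N\big).$$
Initially choose all of them. Whenever seeds of measure above $1/N^2$ in some $C_i$ have revised since it was chosen, take the least such $i$ and choose $C_i,\dots,C_N$ again.

Let $C_1,\dots,C_k$ be the sets that stabilize. By Lemma 6, the convergent seeds outside them have measure below $1/N$. Inside them, seeds of measure at most $1/N$ revise after the final choice. Let $w_i$ be the measure of the seeds in $C_i$ whose hypothesis at the final choice is correct. If $f$ is identified with probability $p$, then $\sum_{i\le k}w_i\ge p-2/N$.

Assign $N$ machines to $C_i$. When $C_i$ is chosen at time $t$, its seeds hold at most $2^t$ hypotheses $e$. Arrange the functions $\psi_e$ lexicographically along $[0,1/N)$, as half-open intervals whose lengths are their probabilities. For $0\le j<N$, machine $j$ outputs a program that copies $f[t]$ and afterwards follows the function whose interval contains $j/N^2$.

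The value of this function at $x\ge t$ is determined by the values of the listed functions up to $x$. So $2^x(x+1)$ queries suffice. At least $\sum_i\lfloor N^2w_i\rfloor\ge pN^2-3N$ machines succeed. □

Now fix a team size $[r,s]$. A *position of depth $k$* is a sequence $P=(X^0,\dots,X^k)$, where $X^i=(X_0^i,\dots,X_i^i)$ is a nondecreasing vector with entries in $\{0,1/r,\dots,1\}$. Put $a_0=s/r-1$. For $i<k$ we require
$$X_i^i<1,\qquad X_j^{i+1}\le X_j^i\ \ (j\le i),\qquad a_{i+1}:=a_i-1+X_i^i\ge0.$$
There are finitely many positions. Put $P_i=(X^0,\dots,X^i)$, and let $P|i$ be $P_i$ with its last vector replaced by $(X_0^k,\dots,X_i^k)$.

For $b\ge0$, a *$b$-table* assigns numbers $Y(P)\in[0,1]$ to the positions so that:

(T1) $Y(P|i)\le Y(P)$;

(T2) $Y(P')+Y(P'')\le Y(P)$ whenever the three positions differ only in their last vectors, and that of $P$ is the sum of the other two;

(T3) $\sum_{i<k}(1-Y(P_i))\le b$ for every $P$ of depth $k$.

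**Lemma 8** *If every element of $U\cap[0,s/r-1]$ is at most $b$, then a $b$-table exists.* □

**Proof.** Call a forest $F$ *admissible* for a position $P$ of depth $k$ if its roots have levels between 1 and $k+1$, and $D(F^{i+1},\mathbf a)\le X_i^k$ for all $i\le k$. By induction on depth define
$$b_0=b,\qquad b_{i+1}=b_i-1+Y(P_i),\qquad Y(P)=\sup\{D(F,\mathbf b)\mid F\text{ admissible for }P\}.$$
We show at the same time that $b_k\ge0$ and $Y(P)\le1$. Let $F$ be admissible for $P$, and let $T$ be the tree of level $k$ whose forest of children is $F$. Then $c(T,\mathbf a)\le a_k$.

If $k=0$, then $c(T)\in U$ by Lemma 2, so $c(T)\le b_0$.

If $k>0$, then (1) gives
$$D(T,\mathbf a)\le\max\{X_{k-1}^k,\ 1+a_k-a_{k-1}\}=X_{k-1}^{k-1}.$$
Also $T^{i+1}=F^{i+1}$ for $i+1<k$. Hence $T$ is admissible for $P_{k-1}$. It follows that $1+c(T,\mathbf b)-b_{k-1}\le Y(P_{k-1})$, that is, $c(T,\mathbf b)\le b_k$.

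In both cases $b_k\ge0$, since the empty forest is admissible, and $D(F,\mathbf b)\le1$. This proves (T3) and $Y(P)\le1$. A forest admissible for $P|i$ is admissible for $P$, which gives (T1). Taking unions of forests gives (T2). □

**Lemma 9** *Suppose that a $b$-table exists, and that $Rb$ and all $RY(P)$ are integers, where $R\in\mathbf N_+$. Then $[r,s]EX[\mathrm{rec}]\subseteq[R,R(1+b)]EX[\mathrm{rec}]$.* □

**Proof.** Call the members of the given team *source machines*. Such a machine *agrees* with a string $\sigma$ if its hypothesis $e$ on $\sigma$ has $\psi_e$ extending $\sigma$.

Using $\psi$, we associate a state with every string. It consists of disjoint sets $A_0,\dots,A_k$ of source machines, disjoint sets $B_0,\dots,B_k$ of new machines, a position $P$ of depth $k$, and a set $Z\subseteq\bigcup_iB_i$. For $i\le k$ we maintain:

- exactly $rX_i^k$ machines in $A_0\cup\dots\cup A_i$ agree with the string;
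- $|Z\cap(B_0\cup\dots\cup B_i)|\ge RY(P|i)$.

We allow the empty state, with $k=-1$, and start with it. The state of $\sigma y$ is obtained from that of $\sigma$ in three steps.

(i) For every value $y$, form a vector like $X^k$, counting only machines whose hypothesis on $\sigma$ gives a function extending $\sigma y$. These vectors sum to $X^k$. By (T1), (T2) and Lemma 5, there are disjoint sets $Z^y\subseteq Z$ satisfying the second invariant for them. For a zero vector take $Z^y=\emptyset$, since (T2) gives $Y=0$. If only one vector is nonzero, give it all of $Z$. Pass to the vector and the set belonging to the actual $y$.

(ii) If a machine in some $A_i$ revises on $\sigma y$, take the least such $i$. Remove all $A_j$ and $B_j$ with $j\ge i$, restrict $Z$ accordingly, and pass to $P|(i-1)$, or to the empty state if $i=0$.

(iii) Suppose that fewer than $r$ machines in the remaining sets $A_i$ agree with $\sigma y$, but at least $r$ source machines do. Form $A_{k+1}$ from agreeing machines outside these sets, bringing the count to exactly $r$. Prefer those whose last revision is earliest. Form $B_{k+1}$ from $R(1-Y(P))$ unused new machines, or from $R$ machines if the state is empty, and add it to $Z$. By (T3) there are enough machines. Append the vector $(X_0^k,\dots,X_k^k,1)$ to $P$.

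All choices are made by a fixed rule. For a new machine $j$ and a string $\sigma_0$, define a program $h(j,\sigma_0)$. It first copies $\sigma_0$. Then, having produced $\sigma$, it continues with the value $y$ such that $j\in Z^y$ in step (i) at $\sigma$, or with 0 if there is none. On argument $x$ it needs at most $s(x+1)^2$ queries.

On $f[t]$, machine $j$ computes the state of $f[t]$ with $\psi^t$ in place of $\psi$. If $j$ belongs to a set $B_i$ formed at the prefix $\sigma_0$, it outputs $h(j,\sigma_0)$. Otherwise it outputs 0.

Suppose that the source team identifies $f$, and consider the true states along $f$. Let $A_0,\dots,A_k$ be the sets that are never removed. The number of their agreeing members decreases to some $r'\le r$, which is the number of their members that identify $f$.

If $r'<r$, then at least $r-r'$ other machines identify $f$, and step (iii) is entered infinitely often with exactly these sets. Eventually all convergent machines have made their last revision, and all divergent ones have revised later. Step (iii) then forms a further set that is never removed, a contradiction. Thus $r'=r$.

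Consequently, after $A_k$ is formed, each step (i) along $f$ has only one nonzero vector, and $Z$ stays fixed. It has at least $R$ members. Each of them has followed $f$ in every step (i) since its set $B_i$ was formed, so its program computes $f$.

For large $t$, the approximate computation is correct up to the formation of $A_k$. Removal depends only on revisions, so the approximate computation never removes these sets either. Hence the members of $Z$ converge to their correct programs. □

**Proof of Theorem 3.** By Theorem 1, some interval immediately to the right of $1/p-1$ contains no element of $U$. So for large $N$ the team size $[r,s]$ of Lemma 7 satisfies $U\cap(\hat u,s/r-1]=\emptyset$. By Lemma 8 there is a $\hat u$-table.

The conditions on $b$ and $Y$ are finitely many linear inequalities with rational coefficients. Minimizing $b$ therefore gives a rational table with rational $b\le\hat u$. Lemma 9 completes the proof. □

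We can now describe the hierarchy completely. For $p\in(0,1]$, let $\hat p$ be the least element of $H$ that is at least $p$.

**Theorem 4** *Let $p,q\in(0,1]$ and $m\ge2$. The following are equivalent:*

1. $q\le\hat p$;
2. $EX_p[\mathrm{rec}]\subseteq EX_q[\mathrm{rec}]$;
3. $EX_p[m]\subseteq EX_q[\star]$.

*Moreover, $\hat p$ is rational, and $EX_p[\mathrm{rec}]=[R,R']EX[\mathrm{rec}]$ for some $R,R'$ with $R/R'=\hat p$. For rational $p$ and $q$, the conditions are decidable.* □

**Proof.** Since $U$ is well-ordered, $\hat p=1/(1+\hat u)$, with $\hat u$ as in Theorem 3. That theorem shows that 1 implies 2. Clearly 2 implies 3. If $q>\hat p$, then some $u\in U$ satisfies $p\le1/(1+u)<q$, and Theorem 2 refutes 3.

The ratio $R/R'$ in Theorem 3 is at least $\hat p$. By the equivalence just proved it is also at most $\hat p$. This gives the second assertion.

To decide the conditions, run two searches. The first looks for a balanced tree whose root budget $u$ satisfies $p\le1/(1+u)<q$. The second looks for $N$ and a rational $(1/q-1)$-table for the team size of Lemma 7.

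The first search succeeds exactly when $q>\hat p$. The second succeeds if $q\le\hat p$, by the proof of Theorem 3, and its success implies 2 by Lemmas 7 and 9. So exactly one search succeeds. □

**Corollary 1** *The set of cut points of $EX[\mathrm{rec}]$ is $H$. In decreasing order it has type $\zeta_0$, and its part above $1/2$ is $\{n/(2n-1)\mid n\in\mathbf N_+\}$.* □

**Corollary 2** *Every point of $H$ is a cut point of $EX[\star]$ and of each $EX[m]$ with $m\ge2$. In particular, each of these types has a set of cut points of order type $\varepsilon_0$ above $1/3$.* □

## 6 Some conclusions and open problems

Vīksna [11] asked whether additional mind changes could raise the probability of identification along another sequence, such as $1,1/2,1/3,\dots$. Theorem 4 shows that they raise it exactly to the next point of $H$. For example, $EX_{10/21}[2]$ is not contained in $EX_q[\star]$ for any $q>10/21$.

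The same description accounts for the coincidence with finite identification. The trees for limiting programs differ from those for PFIN only by their exits. By Lemma 1, exits create no new cut points above $1/2$. By Theorem 1, they change the order type below $1/2$. The procedure in Theorem 2 never runs the hypotheses of $M$, so these obstacles remain however those hypotheses are interpreted.

Two questions are not settled here. First, our simulation uses a bound on mind changes that grows with the argument, even when the original bound is constant. We do not know whether $EX_p[m]\subseteq EX_{\hat p}[n]$ always holds for some constant $n$. Second, for $EX[\star]$ itself we have shown only that its cut points include $H$. The simulation uses the convergence of the guesses of incorrect hypotheses, which may fail for that type.
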